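# On the Minimum Attainable Risk in Selective Estimation: Value and Rank Suffice up to a Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest risk that a permutation invariant rule can have in estimating selected parameters is attained by an oracle that uses all $n$ observations, through a sum over $n!$ permutations. We ask how much this oracle loses if it is shown only the value and the rank of the selected observation. In any family with monotone likelihood ratio, we prove that its mean squared error grows by a factor of at most four, for every $n$, every parameter vector and every rank. The minimum attainable risk is therefore determined, up to this factor, by one-dimensional integrals. For the largest observation the sharp factor is two. Neither the value nor the rank can be dropped, and monotone likelihood ratio cannot be weakened to stochastic ordering. We also show that the excess risk for the top $M$ observations is at most logarithmic in $M$ when the parameters are bounded. For the largest of $n$ normal observations it is bounded by an absolute constant, with no restriction on the means.

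## 1 Introduction

Suppose that we observe independent variables
$$Y_j\sim f(\cdot;\theta_j),\qquad j=1,\dots,n, \tag{1}$$
select some coordinates after looking at the data, and estimate the selected parameters under squared error. When nothing in the problem distinguishes between the labels, it is natural to consider only *permutation invariant* (PI) rules. The smallest risk of such a rule at the true $\boldsymbol\theta$, denoted $R_{PI}$, is then the benchmark for any procedure.

Weinstein (2021) showed that, even with a data-dependent target, $R_{PI}$ is attained by the Bayes rule for a uniformly random permutation of $\boldsymbol\theta$. Each estimate made by this *oracle PI rule* is a ratio of permanents involving the entire sample. The formula says little about the size of $R_{PI}$, or about which features of the sample matter.

A report of a selected result usually gives its value and its place in the ranking. We ask what the rest of the sample is worth to the oracle once these two numbers are known.

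### 1.1 Simple and PI oracles

Earlier work compares the PI oracle with the *oracle simple rule* of Robbins (1951), which applies the function
$$\delta^*_S(y)=\frac{\sum_j\theta_j f(y;\theta_j)}{\sum_j f(y;\theta_j)} \tag{2}$$
to every observation. Most of it concerns the compound problem, where all coordinates are selected. Hannan and Robbins (1955) obtained a difference of $o(n)$ in total risk for two-valued parameters. Greenshtein and Ritov (2009) obtained $O(1)$ for squared loss, and Han and Niles-Weed (2024) obtained $O(\sqrt n)$ for bounded losses. Both require bounded $\chi^2$-divergences between the populations. For normal means in $[-h,h]$, Liang and Han (2025) bound the difference between the regrets against the two oracles by $O(h^4\wedge h\log^{3/2}n)$. Beyond the compound problem, Weinstein (2021, Theorem 2) proves an asymptotic equivalence for the parameter of the largest observation, under three assumptions that keep the populations close together.

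These bounds are additive, so they do not determine the order of $R_{PI}$ when it is small. Their restrictions on $\boldsymbol\theta$ cannot just be removed: as Greenshtein and Ritov note, (2) is inefficient for well separated parameters.

The multiplicative results we know of sum the loss over all coordinates. The closest is due to Butucea et al. (2023). For two-valued parameters, they show that selecting the coordinates with the largest likelihood ratios attains the optimal Hamming risk within a factor of two. A factor of two also appears as the price of constrained denoising (Jaffe et al., 2025).

### 1.2 Contributions

Call a rule *rank-simple* if it estimates each parameter from the value and the rank of its own observation, and let $R_{RS}$ be the risk of the best such rule. Our main result, Theorem 1, is that under monotone likelihood ratio
$$\tfrac14R_{RS}\le R_{PI}\le R_{RS}$$
for every $n$, every $\boldsymbol\theta$ and every selection based on value and rank. The inequality holds separately at each rank, conditionally on the observed value. For the largest observation, Theorem 2 replaces $1/4$ by the sharp constant $1/2$: seeing the losers can at most halve the error in estimating the winner. To our knowledge, these are the first bounds that determine the order of $R_{PI}$ in a selective problem uniformly in $n$ and $\boldsymbol\theta$.

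The same argument gives additive bounds (Theorems 3 and 4). It also applies in situations where (2) fails. For the largest normal observation, the rank-simple oracle is always within an absolute constant of $R_{PI}$, while the excess risk of (2) can be at least of order $\sqrt{\log n}$.

Our starting point, exchanging the label of the target with that of another observation, goes back to Greenshtein and Ritov (2009). We weight these exchanges by Metropolis acceptance probabilities. The main step is to show that, given the rank, the resulting Markov chain on the labels has spectral gap at least one, however far apart the populations are.

### 1.3 Organization

Section 2 defines the rank-simple oracle, and Section 3 proves the main inequality. Section 4 treats particular problems and gives counterexamples. Section 5 states the additive bounds, which are proved in the Appendix. Section 6 discusses what remains open.

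## 2 Rank-simple rules

In (1), let $n\ge2$, let the $\theta_j$ be real, and let $f_j=f(\cdot;\theta_j)$ be Lebesgue densities with distribution functions $F_j$. Our only assumption is *monotone likelihood ratio* (MLR):
$$f(x;\theta)f(x';\theta')\ge f(x;\theta')f(x';\theta)\qquad\text{whenever } x>x',\ \theta>\theta'.$$
This covers natural exponential families and log-concave location families. Integer-valued MLR families are covered after ties are broken by adding independent $U(0,1)$ variables.

The risk of a PI rule does not depend on the labeling, so we take $\theta_1\ge\dots\ge\theta_n$ and put $D=\theta_1-\theta_n$. Let $\boldsymbol X=(Y_{(1)}>\dots>Y_{(n)})$ be the ordered sample, and let $J_r$ be the label of the observation of rank $r$. A PI estimator amounts to a list of functions $\delta_r(\boldsymbol X)$, and a PI selection rule to a list of indicators $s_r(\boldsymbol X)$. The risk is
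$$R(\boldsymbol\theta,\delta)=\mathbb E\sum_{r=1}^n s_r(\boldsymbol X)\big(\delta_r(\boldsymbol X)-\theta_{J_r}\big)^2 .$$
It is minimized by $\delta^*_{PI,r}=\mathbb E(\theta_{J_r}\mid\boldsymbol X)$; see Weinstein (2021, Section 4.2).

**Definition 1.** An estimator or a selection rule is *rank-simple* if, for each $r$, its $r$th component is a function of $Y_{(r)}$ alone. The *oracle rank-simple rule* is $\delta^*_{RS,r}=\mathbb E(\theta_{J_r}\mid Y_{(r)})$, and $R_{RS}$ is its risk.

Selecting the top $M$ observations is rank-simple, and so is selecting those above a fixed or rank-dependent threshold. For such selections $\delta^*_{RS}$ is the best rank-simple estimator. For any PI selection,
$$R_{RS}-R_{PI}=\mathbb E\sum_r s_r(\boldsymbol X)(\delta^*_{RS,r}-\delta^*_{PI,r})^2. \tag{3}$$

In the proofs we may assume that all $f_j$ are positive. Indeed, adding independent $\mathcal N(0,\varepsilon^2)$ noise makes them positive and preserves MLR, by the composition formula of Karlin (1968). As $\varepsilon\to0$ the law of the data converges in total variation. For a fixed rank-simple selection, both oracle risks are infima of expectations of uniformly bounded losses, since estimates can be confined to $[\theta_n,\theta_1]$. They therefore converge, and inequalities between them pass to the limit. Inequalities conditional on $Y_{(r)}$ follow by selecting on $\{Y_{(r)}\in S\}$ for arbitrary Borel sets $S$. The same reasoning applies to any other function of $J_r$ in place of $\theta_{J_r}$.

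### 2.1 Computation

The joint density of $(J_r,Y_{(r)})$ at $(j,y)$ is
$$f_j(y)\cdot[w^{r-1}]\prod_{l\ne j}\big\{F_l(y)+w(1-F_l(y))\big\}, \tag{4}$$
where $[w^{k}]$ extracts the coefficient of $w^k$. Forward and backward partial products give all $n$ of these numbers in $O(nr)$ operations. The risk of $\delta^*_{RS}$ at rank $r$ is then an integral over $y$.

For $r=1$, (4) gives
$$\delta^*_{RS,1}(y)=\frac{\sum_j\theta_jf_j(y)/F_j(y)}{\sum_jf_j(y)/F_j(y)}. \tag{5}$$
Weinstein (2021, Section 6) describes the simple oracle for the winner both as the posterior mean given the maximum and as the Bayes rule for an i.i.d. prior. The first description gives (5), which is the rule analyzed in his appendix, and the second gives (2). Section 5 shows that the difference can matter.

## 3 A universal bound on the ratio of the risks

For fixed $r$ and $y$, let $\omega_l=\mathbb 1(Y_l>y)$. Let $\mathbb Q^+$ and $\mathbb Q^-$ be the laws of these independent indicators conditioned on $\sum_l\omega_l=r$ and on $\sum_l\omega_l=r-1$, respectively. Put $q_l^\pm=\mathbb Q^\pm(\omega_l=1)$ and
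$$\nu_l=\min(q_l^+,\,1-q_l^-),\qquad \lambda=\lambda_r(y)=\sum_l\nu_l .$$
Since $\nu_l\ge q_l^+-q_l^-$, we always have $\lambda\ge r-(r-1)=1$.

**Theorem 1.** *Assume MLR. For every $\boldsymbol\theta$, every rank $r$ and every $g\in\mathbb R^n$, almost surely*
$$\operatorname{Var}(g_{J_r}\mid Y_{(r)})\le 4\,\mathbb E\big[\operatorname{Var}(g_{J_r}\mid\boldsymbol X)\,\big|\,Y_{(r)}\big]. \tag{6}$$
*For positive densities, $4$ can be replaced by $1+3/\lambda_r(Y_{(r)})$. In particular, $R_{PI}\le R_{RS}\le4R_{PI}$ for every rank-simple selection rule.*

We first describe the conditional model. Write $J=J_r$. A subscript $y$ on $\mathbb P$, $\mathbb E$ or $\operatorname{Var}$ means conditioning on $Y_{(r)}=y$, and a subscript $j$ means conditioning also on $J=j$. Put
$$p_j=\mathbb P_y(J=j),\qquad V=\operatorname{Var}_y(g_J),\qquad V_{PI}=\mathbb E_y\operatorname{Var}(g_J\mid\boldsymbol X).$$
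Normalize the densities at $y$ by setting
$$a_j(x)=\frac{f_j(x)}{f_j(y)},\qquad A_j=\int_y^\infty a_j,\qquad B_j=\int_{-\infty}^y a_j .$$
By MLR, for $j<l$,
$$a_j\ge a_l\ \text{ on }(y,\infty),\qquad a_j\le a_l\ \text{ on }(-\infty,y), \tag{7}$$
so that $A_j\ge A_l$ and $B_j\le B_l$.

Under $\mathbb P_y$, the pair $(J,(Y_l)_{l\neq J})$ has density $C\prod_{l\ne j}a_l(y_l)$ on the set where exactly $r-1$ of the $y_l$ exceed $y$. The constant $C$ does not depend on $j$. Hence, under $\mathbb P_j$,
$$(\omega_l)_{l\ne j}\ \text{ has the same law as under }\ \mathbb Q^+(\cdot\mid\omega_j=1)\ \text{ and under }\ \mathbb Q^-(\cdot\mid\omega_j=0). \tag{8}$$
Given these indicators the $Y_l$ are independent, with density $a_l/A_l$ above $y$ or $a_l/B_l$ below $y$. We will use one classical fact (Joag-Dev and Proschan, 1983):

**(NC)** Independent Bernoulli variables conditioned on their sum have nonpositive pairwise covariances.

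For $l\ne j$ define, on $\{J=j\}$,
$$\xi_{jl}=\min\Big\{1,\frac{a_j(Y_l)}{a_l(Y_l)}\Big\},\qquad \kappa_{jl}=\mathbb E_j\xi_{jl},\qquad c_{jl}=p_j\kappa_{jl}.$$
Thus $\xi_{jl}$ is the Metropolis probability of exchanging the labels $j$ and $l$. By (7),
$$\mathbb E_j(\xi_{jl}\mid\omega)=\begin{cases}\omega_l+(1-\omega_l)B_j/B_l,& j<l,\\ (1-\omega_l)+\omega_lA_j/A_l,& j>l.\end{cases} \tag{9}$$
For any bounded function $h$ of the ordered sample,
$$p_j\,\mathbb E_j[\xi_{jl}h(\boldsymbol X)]=C\int h\cdot\min\{a_j(x),a_l(x)\}\,dx\prod_{k\ne j,l}a_k(y_k)\,dy_k . \tag{10}$$
The integral is over the points $(x,(y_k))$ with exactly $r-1$ coordinates above $y$, and $h$ is evaluated at the ordered list of $y$, $x$ and the $y_k$. The right side is symmetric in $j$ and $l$, so $c_{jl}=c_{lj}$. Taking $h=1$ and splitting the integral at $x=y$ gives, by (7),
$$c_{jl}=p_j\mathbb P_j(\omega_l=1)+p_l\mathbb P_l(\omega_j=0),\qquad j<l. \tag{11}$$

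For an antisymmetric array $b_{jl}=-b_{lj}$, put
$$\psi=\sum_{l\ne J}b_{Jl}\,\xi_{Jl},\qquad W=\sum_jp_j\operatorname{Var}_j(\psi).$$

**Lemma 1.** *Suppose that $\sum_{l\ne j}\kappa_{jl}b_{jl}=g_j-\mathbb E_yg_J$ for all $j$. Then $V^2\le V_{PI}(V+W)$. In particular $V-V_{PI}\le W$, and $W\le tV$ implies $V\le(1+t)V_{PI}$.*

*Proof.* In $\mathbb E_y[\psi h(\boldsymbol X)]$ the terms $(j,l)$ and $(l,j)$ cancel by (10), so $\mathbb E_y(\psi\mid\boldsymbol X)=0$. The hypothesis says that $\mathbb E_y(\psi\mid J)=g_J-\mathbb E_yg_J$. Hence $\mathbb E_y\psi^2=V+W$ and
$$V=\mathbb E_y[g_J\psi]=\mathbb E_y\big[\{g_J-\mathbb E(g_J\mid\boldsymbol X)\}\psi\big]\le\sqrt{V_{PI}(V+W)} .$$
The other two claims follow, using $V_{PI}\le V$. ∎

**Lemma 2.** *For every antisymmetric $b$, $\;W\le3\sum_{j<l}c_{jl}b_{jl}^2$.*

*Proof.* Under $\mathbb P_j$ the sum of the $\omega_l$ is constant. By (NC), therefore, $\sum_{k\ne l}|\operatorname{Cov}_j(\omega_k,\omega_l)|=\operatorname{Var}_j(\omega_l)$. Using $2|\beta_k\beta_l|\le\beta_k^2+\beta_l^2$, we get for any coefficients $\beta$
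$$\operatorname{Var}_j\Big(\sum_l\beta_l\omega_l\Big)\le2\sum_l\beta_l^2\operatorname{Var}_j(\omega_l).$$
Given $\omega$, the $\xi_{jl}$ are independent. By (9), $\bar\xi_{jl}=\mathbb E_j(\xi_{jl}\mid\omega)$ is affine in $\omega_l$, with slope in $[-1,1]$. Therefore
$$\begin{aligned}\operatorname{Var}_j(\psi)&\le\sum_{l\ne j} b_{jl}^2\big\{\mathbb E_j\operatorname{Var}_j(\xi_{jl}\mid\omega)+2\operatorname{Var}_j(\bar\xi_{jl})\big\}\\&=\sum_{l\ne j} b_{jl}^2\big\{\operatorname{Var}_j(\xi_{jl})+\operatorname{Var}_j(\bar\xi_{jl})\big\}\le\sum_{l\ne j} b_{jl}^2\big\{\kappa_{jl}+\operatorname{Var}_j(\omega_l)\big\},\end{aligned}$$
where the last step uses $0\le\xi_{jl}\le1$. Multiply by $p_j$ and sum over $j$. For $j<l$, the total coefficient of $b_{jl}^2$ is
$$2c_{jl}+p_j\operatorname{Var}_j(\omega_l)+p_l\operatorname{Var}_l(\omega_j).$$
This is at most $3c_{jl}$ by (11). ∎

Now define $(Lu)_j=\sum_{l\ne j}\kappa_{jl}(u_j-u_l)$. Since $c_{jl}=c_{lj}$, the operator $L$ is self-adjoint for $\langle u,v\rangle=\sum_jp_ju_jv_j$, and
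$$\langle u,Lu\rangle=\sum_{j<l}c_{jl}(u_j-u_l)^2 .$$
It annihilates constants, so it preserves the subspace $\{u:\langle u,1\rangle=0\}$.

**Lemma 3.** *The sequences $q_l^+$ and $q_l^-$ are nonincreasing in $l$. Every eigenvalue of $L$ on $\{u:\langle u,1\rangle=0\}$ is at least $\lambda$.*

*Proof.* Fix $j<l$, and write $\mathbb Q^\pm(e,e')$ for the probability that $(\omega_j,\omega_l)=(e,e')$. The unconditional odds of $\omega_k=1$ are $A_k/B_k$, so
$$\mathbb Q^\pm(0,1)=\mathbb Q^\pm(1,0)\,\frac{A_l}{A_j}\,\frac{B_j}{B_l}.$$
Both fractions are at most one. Dropping one of them at a time and using (8) and (9),
$$q_l^+\le\mathbb Q^+(1,1)+\mathbb Q^+(1,0)\frac{B_j}{B_l}=q_j^+\kappa_{jl},$$
$$1-q_j^-\le\mathbb Q^-(0,0)+\mathbb Q^-(1,0)\frac{A_l}{A_j}=(1-q_l^-)\kappa_{lj}.$$
Since $\kappa\le1$, the monotonicity follows. We also get $\kappa_{jl}\ge q_l^+$ and $\kappa_{lj}\ge1-q_j^-$. Thus $\kappa_{jl}\ge\nu_l$ for all $j\ne l$, in either order.

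The rest is Doeblin's argument. Let $Lu=\alpha u$ with $u$ nonconstant, and let $u$ attain its maximum at $j$ and its minimum at $k$. Then
$$\alpha(u_j-u_k)=(Lu)_j-(Lu)_k\ge\sum_l\nu_l(u_j-u_l)+\sum_l\nu_l(u_l-u_k)=\lambda(u_j-u_k).\qquad∎$$

*Proof of Theorem 1.* Center $g$ so that $\mathbb E_yg_J=0$. By Lemma 3 there is a $u$ with $Lu=g$ and $\langle u,Lu\rangle\le V/\lambda$. The array $b_{jl}=u_j-u_l$ satisfies the hypothesis of Lemma 1, and Lemma 2 gives $W\le3V/\lambda$. Hence $V\le(1+3/\lambda)V_{PI}\le4V_{PI}$. For the statement about risks take $g=\boldsymbol\theta$, multiply by $s_r(Y_{(r)})$, take expectations and sum over $r$. ∎

## 4 Particular problems and examples

**1. Estimating the parameter of the winner.** For $r=1$ we have $p_j=p_j(y)\propto f_j(y)/F_j(y)=1/B_j$, so $p_1\ge\dots\ge p_n$. Here the array $b$ can be written down explicitly.

**Theorem 2.** *Assume MLR. For $r=1$, inequality (6) holds with $2$ in place of $4$. If only the largest observation is selected, then*
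$$R_{RS}\le2R_{PI}\qquad\text{and}\qquad R_{RS}-R_{PI}\le\frac{D^2}{4}\,\mathbb P(J_1=1).$$
*The constant $2$ cannot be improved for any $n\ge2$.*

*Proof.* Under $\mathbb P_j$ the other observations are independent and lie below $y$. For $l<j$ we have $\xi_{jl}=1$. For $l>j$, the variable $\xi_{jl}\in[0,1]$ has mean $B_j/B_l=p_l/p_j$. Take
$$b_{jl}=\max(p_j,p_l)(g_j-g_l).$$
Then $\kappa_{jl}b_{jl}=p_l(g_j-g_l)$, so Lemma 1 applies, and
$$W=\sum_{j<l}p_j^3(g_j-g_l)^2\operatorname{Var}_j(\xi_{jl})\le\sum_{j<l}p_jp_l(p_j-p_l)(g_j-g_l)^2\le p_1V. \tag{12}$$
Thus $V\le(1+p_1)V_{PI}\le2V_{PI}$. For $g=\boldsymbol\theta$ we also get $V-V_{PI}\le p_1D^2/4$, and $\mathbb E\,p_1(Y_{(1)})=\mathbb P(J_1=1)$.

For sharpness, let $Y_j\sim U(\theta_j,\theta_j+1)$ with $\boldsymbol\theta=(d,0)$ and $d=1-\varepsilon$. The ordered sample determines the labels unless both observations fall in $(d,1)$, in which case the two assignments are equally likely. So $R_{PI}=d^2\varepsilon^2/4$. At $y=d+t$ with $0<t<\varepsilon$, the two densities (4) are $d+t$ and $t$. Hence
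$$R_{RS}=d^2\int_0^\varepsilon\frac{t(d+t)}{d+2t}\,dt\sim\frac{d^2\varepsilon^2}{2}\qquad(\varepsilon\to0).$$
For $n>2$, add populations with disjoint supports below these two. ∎

By symmetry, the ratio in this example tends to $2$ at the second rank as well. Some of the added populations can also be placed above the pair. So the constant in (6) cannot be smaller than $2$ at any rank.

The additive bound gives asymptotic equivalence whenever $D$ is bounded and the best population's chance of winning tends to zero. For positive densities, $F_l\le F_n$ and Hölder's inequality give, for any $k>1$,
$$\mathbb P(J_1=1)\le\int f_1F_n^{n-1}\le\|f_1/f_n\|_{L^k(f_n)}\,n^{-(k-1)/k}.$$
In MLR families, a rate of the form in Weinstein (2021, Theorem 2) thus follows from a single moment condition.

**2. Compound estimation.** When all coordinates are selected, the sharp constant is again $2$. This case is elementary, and is the squared-loss analogue of the bound of Butucea et al. (2023).

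The posterior probability of an assignment $(j_1,\dots,j_n)$ is proportional to $\prod_rf_{j_r}(Y_{(r)})$. Pair each assignment with the one that interchanges $j_r$ and $j_{r+1}$. By MLR, $\hat\theta_r=\delta^*_{PI,r}$ is nonincreasing in $r$. The rearrangement inequality then gives
$$\sum_r\hat\theta_r^2=\mathbb E\Big(\sum_r\hat\theta_r\theta_{J_r}\,\Big|\,\boldsymbol X\Big)\le\sum_r\hat\theta_r\theta_r .$$
So the rule $\delta_r\equiv\theta_r$ has posterior loss $2\sum_r(\theta_r^2-\hat\theta_r\theta_r)\le2\sum_r(\theta_r^2-\hat\theta_r^2)$, and the right side is twice the posterior loss of $\delta^*_{PI}$. Sharpness follows from the uniform example. This argument uses ranks alone, and item 4(b) shows that it cannot extend to selection.

**3. Other losses.** Let the loss per selected coordinate be $\|\Psi(\theta)-\Psi(a)\|^2$, where $a$ ranges over the parameter space and $\Psi$ takes values in a Hilbert space. Absolute error has this form. So does the zero-one loss for deciding whether $\theta\in\Theta_0$.

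Sum (6) over the coordinates of $\Psi$, and let $V$ and $V_{PI}$ now denote total variances. Given $Y_{(r)}=y$, every PI rule has expected loss at least $V_{PI}$. The action $\theta_{J'}$, with $J'$ drawn independently from $p$, has expected loss $2V$. So the best rank-simple rule is within a factor $8$ of the best PI rule, and within a factor $4$ for the winner.

**4. What cannot be dropped.**

(a) *The rank.* Let $Y_j\sim\mathcal N(\theta_j,1)$ with $\boldsymbol\theta=(d,0)$, and select both coordinates. The oracle simple rule has risk
$$d^2\int\frac{f_1f_2}{f_1+f_2}\ge\frac{d^2}2\int\min(f_1,f_2)=d^2\Phi(-d/2).$$
The rule $\delta_r\equiv\theta_r$ has risk $2d^2\Phi(-d/\sqrt2)$, so the ratio diverges as $d\to\infty$. By symmetry both risks are split equally between the two ranks. Thus (2) also loses an unbounded factor for the winner alone.

(b) *The value.* Let $Y_j\sim U(0,\theta_j)$ with $\boldsymbol\theta=(2,1,\dots,1)$, and select the winner. Since $\mathbb P(J_1=1)=(1+n^{-1})/2$, any constant estimate has risk at least $(1-n^{-2})/4$. In contrast, $R_{PI}=(n-1)/(2n^2)$.

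(c) *Monotone likelihood ratio.* The Cauchy location family is stochastically ordered. Take $\boldsymbol\theta=(d,0)$ and select the winner. With $\alpha=f_1(x)f_2(x')$ and $\beta=f_2(x)f_1(x')$,
$$R_{PI}=d^2\iint_{x>x'}\frac{\alpha\beta}{\alpha+\beta}\le\frac{d^2}4\Big(\int\sqrt{f_1f_2}\Big)^2=O(\log^2d).$$
On $[2d,3d]$ both densities in (4) are of order $d^{-2}$, so $R_{RS}\ge cd$ for some $c>0$. The ratio is unbounded as $d\to\infty$.

## 5 Additive bounds and asymptotic equivalence

The next result allows any PI selection rule, including rules such as the Benjamini–Hochberg procedure, which depend on the whole sample.

**Theorem 3.** *Assume MLR. For any PI selection rule that selects only among the $M$ largest observations, $1\le M\le n$,*
$$R_{RS}-R_{PI}\le6D^2\log(1+M/2).$$

The bound depends neither on $n$ nor on the family. If the top $M$ are selected and $D$ is bounded, the excess risk per selected parameter tends to zero as $M\to\infty$. No condition on the divergences between the populations is needed.

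For the normal winner, the dependence on $D$ can be removed as well.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. If $Y_j\sim\mathcal N(\theta_j,1)$ and the largest observation is selected, then*
$$R_{RS}-R_{PI}\le C_0\qquad\text{for all } n\text{ and all }\boldsymbol\theta\in\mathbb R^n.$$

Hence $R_{RS}/R_{PI}\to1$ whenever the risks diverge. The following example shows that they can diverge, and that Theorem 4 fails for the rule (2).

Let $\boldsymbol\theta=(\mu,0,\dots,0)$ with $(n-1)\phi(\mu)=1$, so that $\mu\sim\sqrt{2\log n}$. Below, $c$ denotes positive absolute constants. Since $(n-1)\Phi(-\mu)\le1/\mu$, the maximum falls in $[\mu,\mu+1/\mu]$ with probability at least $c/\mu$. On this interval, (2) assigns to $\mu$ the odds $\phi(y-\mu)/\{(n-1)\phi(y)\}$, which stay away from $0$ and $\infty$. The odds in (5) are larger by the factor $\Phi(y)/\Phi(y-\mu)$, which tends uniformly to $2$. So the conditional variance $V$ and the squared difference between the two estimates are both at least $c\mu^2$ there. It follows that
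$$R_{RS}\ge c\sqrt{\log n}\qquad\text{and}\qquad R(\boldsymbol\theta,\delta_S^*)-R_{RS}\ge c\sqrt{\log n}.$$

## 6 Discussion

Theorem 1 turns the explicit but intractable lower bound on the risk of a PI rule into one that can be evaluated by quadrature, at the cost of a constant factor. The refinement $1+3/\lambda$ is computable in the same way as (4). Permanents of nonnegative matrices admit randomized polynomial-time approximation (Jerrum et al., 2004), but the bounds here are deterministic and simple enough to use analytically.

The best constant is $2$ for the winner and for the compound loss. For intermediate ranks we have shown only that it lies between $2$ and $4$, and we conjecture that it is $2$. We also do not know whether the logarithm in Theorem 3 is needed.

Finally, our results compare two oracles, and they do not show that either risk is attainable without knowing $\boldsymbol\theta$. They do reduce that question, up to the stated errors, to competing with one univariate function per rank. When the means are unbounded, the example of Section 5 shows that an empirical Bayes rule for the winner should aim at (5) instead of (2).

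## A Proofs

*Proof of Theorem 3.* For $g\in\mathbb R^n$ let
$$\Gamma(g)=\sum_{r\le M}\mathbb E\big\{\mathbb E(g_{J_r}\mid\boldsymbol X)-\mathbb E(g_{J_r}\mid Y_{(r)})\big\}^2 .$$
By (3) it suffices to bound $\Gamma(\boldsymbol\theta)$. This is the excess risk for top-$M$ selection, so we may take the densities positive. The function $\sqrt\Gamma$ is a seminorm that vanishes on constants, and
$$\theta_j=\theta_n+\sum_{m<n}(\theta_m-\theta_{m+1})\mathbb 1(j\le m).$$
It is therefore enough to prove $\Gamma(g)\le6\log(1+M/2)$ for $g_j=\mathbb 1(j\le m)$.

Fix $r$ and $y$. By Theorem 1,
$$V-V_{PI}\le\frac{3V}{\lambda+3},\qquad\text{where } V=\mathbb P_y(J\le m)\,\mathbb P_y(J>m).$$
By (8) and (NC),
$$q_l^-\le\mathbb P_j(\omega_l=1)\le q_l^+,\qquad j\ne l. \tag{13}$$
In particular $\nu_l\ge\min(q_l^\pm,1-q_l^\pm)$ for both choices of sign.

If $q\in[0,1]^n$ is nonincreasing with integer sum $k$, then
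$$\sum_{l>k}q_l=\sum_{l\le k}(1-q_l)\le\sum_l\min(q_l,1-q_l),$$
because either $q_l\le1/2$ for all $l>k$, or $q_l\ge1/2$ for all $l\le k$. By Lemma 3 this applies to $q^+$ and to $q^-$, and gives
$$\sum_{l>r}q_l^+\le\lambda,\qquad\sum_{l<r}(1-q_l^-)\le\lambda. \tag{14}$$

Suppose first that $r\le m$, and let $K_r=\#\{t\le r:J_t>m\}$. For $j>m$, (13) and (14) give
$$\mathbb E_jK_r\le1+\sum_{l>m}q_l^+\le1+\lambda .$$
By Jensen's inequality,
$$\frac V{\lambda+3}\le\sum_{j>m}\frac{p_j}{2+\mathbb E_jK_r}\le\mathbb E_y\frac{\mathbb 1(J_r>m)}{2+K_r}.$$
As $r$ runs over the ranks $r\le\min(m,M)$ with $J_r>m$, the counts $K_r$ take distinct values in $\{1,\dots,M\}$. After averaging over $y$, the ranks $r\le\min(m,M)$ therefore contribute to $\Gamma(g)$ at most
$$3\sum_{k=1}^M\frac1{2+k}\le3\log(1+M/2).$$

Suppose next that $m<r\le M$, and let $K'_r=\#\{t\ge r:J_t\le m\}$. For $j\le m$,
$$\mathbb E_jK_r'\le1+\sum_{l\le m}(1-q_l^-)\le1+\lambda ,$$
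and so $V/(\lambda+3)\le\mathbb E_y[\mathbb 1(J_r\le m)/(2+K_r')]$. Over the ranks with $J_r\le m$, the counts $K'_r$ take distinct values in $\{1,\dots,m\}$, and $m<M$. These ranks also contribute at most $3\log(1+M/2)$. ∎

*Proof of Theorem 4.* Let $\rho=\phi/\Phi$ and $\eta(z)=z+\rho(z)$, so that $\rho'=-\rho\eta$. Sampford (1953) proved that $-1<\rho'<0$ and $\rho''>0$ on $\mathbb R$. Hence $\eta$ and $\eta'$ are positive and increasing. The expansion of Mills' ratio gives $\eta(z)\eta'(z)\sim|z|^{-3}$ as $z\to-\infty$, so
$$C_0:=\sup_z\frac{\sqrt{\Phi(z)}}{\eta(z)\eta'(z)}<\infty .$$
We also have
$$\rho^2\le-2\log\Phi, \tag{15}$$
because $\rho^2+2\log\Phi$ has derivative $2\rho\eta'>0$ and vanishes at $+\infty$.

Put $z_j=y-\theta_j$ and $H=\sum_j\rho(z_j)$. Then $z_1\le\dots\le z_n$ and $p_j=\rho(z_j)/H$. We sharpen the variance bound used in (12), with $g=\boldsymbol\theta$.

Fix $j<l$, and let $d=\theta_j-\theta_l$ and $\gamma=\rho(z_j)/\rho(z_j-d)\le1$. The function $a_j^2/a_l$ is the $\mathcal N(\theta_j+d,1)$ density divided by its value at $y$. Thus
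$$\mathbb E_j\xi_{jl}^2=\frac{\rho(z_l)}{\rho(z_j-d)}=\gamma\frac{p_l}{p_j},\qquad\text{and so}\qquad\operatorname{Var}_j(\xi_{jl})\le\gamma\,\frac{p_l}{p_j}\Big(1-\frac{p_l}{p_j}\Big).$$
Convexity of $\rho$ gives $\rho(z_j-d)\ge\rho(z_j)\{1+d\,\eta(z_j)\}$, hence $d\gamma\le1/\eta(z_j)$. Convexity of $\eta$ gives $d\,\eta'(z_j)\le\eta(z_l)-\eta(z_j)$. Since $\eta\eta'$ is increasing,
$$d^2\gamma\le\frac{\eta(z_l)-\eta(z_j)}{\eta(z_1)\eta'(z_1)}.$$

Let $S(y)=\sum_jp_j^2\in(0,1]$. Differentiating in $y$ gives $p_j'=p_j\sum_lp_l\{\eta(z_l)-\eta(z_j)\}$, and therefore
$$S'=2\sum_{j<l}p_jp_l(p_j-p_l)\{\eta(z_l)-\eta(z_j)\}\ge0 .$$
Substituting these bounds in the equality in (12) and using Lemma 1,
$$V-V_{PI}\le W\le\frac{S'}{2\eta(z_1)\eta'(z_1)} .$$

The maximum has distribution function $G=\prod_j\Phi(z_j)$ and density $GH$. By (15), $H^2S=\sum_j\rho(z_j)^2\le2\log(1/G)$. Since $2G\log(1/G)\le1$, it follows that
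$$GH\le\sqrt{G/S}\le\sqrt{\Phi(z_1)/S}.$$
Finally,
$$R_{RS}-R_{PI}=\int(V-V_{PI})\,GH\,dy\le C_0\int\frac{S'}{2\sqrt S}\,dy\le C_0 .\qquad∎$$
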